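\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\ps}{p_{\mathrm s}}
\newcommand{\js}{j_{\mathrm s}}
\newcommand{\vs}{v_{\mathrm s}}
\newcommand{\Smin}{S_{\min}}
\newcommand{\dc}{\delta_{\mathrm c}}

\title{Minimal dissipation for the concentration of\\ additive functionals of Stratonovich-type}
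\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $J_t=\int_0^tU(X_s)\circ\dd X_s$ be a current of a stationary diffusion with entropy production rate $\Sigma$. The thermodynamic uncertainty relation bounds the variance of $J_t$ from below, but it does not say how often a measurement is inaccurate. We determine the least dissipation $\Sigma t$ at which $J_t$ can lie within relative tolerance $\delta$ of a non-zero value with probability $1-\alpha$. The infimum runs over all smooth stationary elliptic diffusions with bounded diffusion matrix, in any dimension, and over all smooth $U$ and all $t$. As $\alpha\to0$, uniformly for $\delta\le\delta_0<1$, it is asymptotic to
\[
\frac{4\log(1/\alpha)}{\delta^2}\Bigl(1-\frac{2\dc}{3\delta}\Bigr)\quad\text{if }\delta\ge\dc\equiv\alpha\sqrt{\tfrac\pi3\log\tfrac1\alpha},
\qquad\qquad
\frac4{\pi\alpha^2}\quad\text{if }\delta\le\dc .
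\]
We also prove an explicit lower bound on deviation probabilities at every $t$, and a form of the parabolic large deviation bound that holds as $\Sigma t\to\infty$ uniformly over the dynamics and the observation time. No mixing assumption is made. The main tool is a dimension-free Harnack inequality in the strength of the noise. As an application, $n$ independent samples of a current give a confidence bound on $\Sigma t$ that is valid for the whole class. For Gaussian currents it asymptotically reaches the value $S$ given by the uncertainty relation if $5\log n\le S\ll n^2$, and no valid bound can do so if $S\gg n^2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation: The thermodynamic cost of a reliable measurement}

Heat, work and displacement along a trajectory of a mesoscopic system are generalized currents, i.e., Stratonovich integrals $J_t=\int_0^tU(X_s)\circ\dd X_s$. Bebon, Godec and Rohde~\cite{BGR} recently proved concentration inequalities for such functionals. They deduced observation times that are \emph{sufficient} for a given accuracy at a given confidence level. These times depend on a spectral gap and, as the companion paper~\cite{BG} explains, on the entropy production.

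This leaves open how much time, or dissipation, is \emph{necessary}. The usual answer is the thermodynamic uncertainty relation (TUR)~\cite{BS,GHPE,HG,DS18},
\begin{equation}\label{eq:tur}
\Sigma t\ \ge\ \frac{2\,\E^\mu[J_t]^2}{\mathrm{Var}_\mu(J_t)},
\end{equation}
where $\Sigma$ is the entropy production rate in the steady state $\mu$. However, a variance can be carried by events too rare to be observed. Equation~\eqref{eq:tur} therefore does not exclude that a weakly dissipative system returns nearly the same value in every run of an experiment. For the same reason, inserting a sample variance into Eq.~\eqref{eq:tur} gives no guarantee on $\Sigma$. Such sampling problems in thermodynamic inference are a main motivation of~\cite{BGR}.

Both questions lead to the same quantity. Let $\Smin(\delta,\alpha)$ be the infimum of $\Sigma t$ over all stationary diffusions, currents, times $t$ and values $m\ne0$ for which
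\begin{equation}\label{eq:goal}
\PP^\mu\bigl(|J_t-m|>\delta|m|\bigr)\le\alpha .
\end{equation}
Here we determine $\Smin$ asymptotically as $\alpha\to0$.

\subsection{Preview of proof strategy and main results}

We consider stationary elliptic diffusions on $\R^d$ or a torus, with smooth coefficients, bounded diffusion matrix and smooth $U$ (Assumption~\ref{ass}). The generator splits into a reversible and an irreversible part, $\LL=\LL_S+\LL_A$.

Brownian motion with drift on a ring indicates what to expect. Its displacement is Gaussian and satisfies Eq.~\eqref{eq:goal} once $\Sigma t\approx4\delta^{-2}\log(1/\alpha)$. One can instead count the net passages through one point of the ring, with $t$ equal to the mean period. This current equals one \emph{exactly}, except with probability about $\sqrt{4/(\pi\Sigma t)}$. Hence arbitrarily high accuracy is available at bounded cost, and the Gaussian reading of the TUR is false. We show that a mixture of these two devices is optimal.

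\subsubsection*{Changing the noise instead of the time}
A change of the driving, $\LL_A\to\theta\LL_A$, has a relative entropy proportional to $\Sigma t$. It becomes a change of time if $\LL_S$ is multiplied by the same factor. The latter operation produces a singular path measure, so Girsanov's theorem does not apply to it. We show that it nevertheless has a controlled effect on the law of a current. Up to a slight change of the event and a constant factor, a probability $\alpha$ grows at most to $\alpha^{1/\kappa}$ when the noise changes by a factor $\kappa$ (Section~\ref{sec:harnack}).

\subsubsection*{Covering a trajectory in two ways}
If $J_t$ is concentrated at $m$, then so is the current over windows that are somewhat shorter or longer than $t$. The dissipation inside a window determines how far its length can be changed. We cover one long trajectory by short windows and again by long windows. Since the current is additive, the two sums must agree, and this forces a lower bound on the dissipation (Section~\ref{sec:tails}).

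\subsubsection*{Steps and their timing}
For very small $\delta$ the current can escape this argument by growing in abrupt steps. We prove that there is no other way to escape it. A Bayesian argument then shows that the timing of a step is uncertain by at least a Gaussian amount (Section~\ref{sec:cost}).

\subsubsection*{Summary of main results}
Under Assumption~\ref{ass} we prove the following.
\begin{itemize}
\item As $\alpha\to0$, uniformly for $0\le\delta\le\delta_0<1$, we have $\Smin(\delta,\alpha)\sim\Psi(\delta,\alpha)$, where
\begin{equation}\label{eq:Psi}
\Psi(\delta,\alpha)\equiv
\begin{cases}
\dfrac{4\log(1/\alpha)}{\delta^2}\Bigl(1-\dfrac{2\dc}{3\delta}\Bigr),&\delta\ge\dc,\\[3mm]
\dfrac4{\pi\alpha^2},&\delta\le\dc,
\end{cases}
\qquad
\dc\equiv\alpha\sqrt{\frac\pi3\log\frac1\alpha}
\end{equation}
(Theorem~\ref{thm:main}). The optimum is approached by planar diffusions with additive noise and a spectral gap, with $m=\E^\mu[J_t]$.

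\item For every $t>0$, $m\neq0$ and $0\le\delta\le1/5$,
\begin{equation}\label{eq:explicit}
\PP^\mu\bigl(|J_t-m|>\delta|m|\bigr)\ \ge\ \frac{\e^{-15\delta^2\Sigma t}}{440\,(2+\sqrt{\Sigma t})}
\end{equation}
(Theorem~\ref{thm:explicit}). For large $\Sigma t$ and fixed tolerances we obtain the sharp constant $1/4$ in the exponent, with separate rates for the two tails (Theorem~\ref{thm:ld}).

\item The range of $n$ independent samples of $J_t$ gives a lower confidence bound on $\Sigma t$ that needs no information about the dynamics. Let $J_t$ be Gaussian and let $S$ be the right-hand side of Eq.~\eqref{eq:tur}. The bound asymptotically reaches $S$ if $5\log n\le S\ll n^2$, and no valid bound does so if $S\gg n^2$ (Theorem~\ref{thm:inference}).
\end{itemize}

\paragraph{Relation to previous work}
Upper bounds on the tails of currents were obtained for jump processes in~\cite{BSGGG} and for diffusions in~\cite{BGR,BG}. In the opposite direction, the rate function of a current with mean rate $\bar\jmath$ is at most $\Sigma(j/\bar\jmath-1)^2/4$. This parabolic bound was conjectured in~\cite{PBS}, proved in~\cite{GHPE} and carried over to diffusions in~\cite{GRH}. It concerns one fixed system as $t\to\infty$. Its finite-time versions~\cite{PRS,HG,DS18} bound the variance, the moment generating function, or the rate function for many independent copies. All of these can be dominated by rare large values. We know of no earlier bound on the probability in Eq.~\eqref{eq:goal} that depends only on $\Sigma t$ and $\delta$ and has an exponent of the correct order $\delta^2\Sigma t$.

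Several ingredients come from earlier work. The deformation $\LL_S+\theta\LL_A$ is that of Dechant and Sasa~\cite{DS18,DS21}, and rings are standard models of clocks~\cite{BSclock}. The proof of our Harnack inequality adapts the forward and backward entropy identities for Schr\"odinger bridges~\cite{CGP,GLR}. For reversible dynamics and constant noise strength, the inequality is essentially dual to monotonicity properties of the entropic cost that can be read from the formulas of Conforti and Tamanini~\cite{CT}. We also use the Lyons--Zheng decomposition~\cite{LZ}, the Bayesian method of H\'ajek and Le~Cam (see~\cite{vdV}), and Wilks' tolerance intervals~\cite{Wilks}.

\paragraph{Organization of the manuscript}
Section~\ref{sec:setup} introduces the dynamics and its deformations. Section~\ref{sec:harnack} contains the Harnack inequality and Section~\ref{sec:tails} the lower bounds on tails. The minimal dissipation is determined in Section~\ref{sec:cost} and applied to inference in Section~\ref{sec:uq}.

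\section{Setup: dynamics and minimal dissipation}\label{sec:setup}

We first specify the class over which we optimize. We then introduce a family of processes in which noise and driving can be varied separately.

\subsection{Stationary diffusions and their currents}

\begin{assumption}[Dynamics and observable]\label{ass}
The state space $E$ is $\R^d$ or a flat torus, of any dimension. On $E$ we are given a probability density $\ps>0$, a bounded field $D$ of symmetric positive-definite matrices, a divergence-free vector field $\js$, and a vector field $U$, all smooth. With $\dd\mu=\ps\dd x$ and $\vs=\js/\ps$, the entropy production rate
\[
\Sigma\equiv\int\Sigma_{\rm loc}\,\dd\mu,\qquad \Sigma_{\rm loc}\equiv\vs\cdot D^{-1}\vs,
\]
is finite. We call such a collection a \emph{model}.
\end{assumption}

We write $\PP^\mu$ for the law of the diffusion with $X_0\sim\mu$ and generator
\[
\LL=\LL_S+\LL_A,\qquad \LL_Sf=\ps^{-1}\nabla\cdot(\ps D\nabla f),\qquad \LL_Af=\vs\cdot\nabla f .
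\]
The Dirichlet form is $\mathcal E(f,f)=\int\nabla f\cdot D\nabla f\,\dd\mu$. We use the two additive functionals
\[
J_t\equiv\int_0^tU(X_s)\circ\dd X_s,\qquad G_t\equiv\int_0^t\Sigma_{\rm loc}(X_s)\,\dd s .
\]
No spectral gap is assumed, and $U$ and $\Sigma_{\rm loc}$ may be unbounded.

\begin{definition}[Minimal dissipation]
For $\delta\in[0,1)$ and $\alpha\in(0,1)$, let $\Smin(\delta,\alpha)$ be the infimum of $\Sigma t$ over all models, all $t>0$ and all $m\ne0$ that satisfy Eq.~\eqref{eq:goal}. Let $\Smin^{\rm pl}(\delta,\alpha)$ be the same infimum restricted to $m=\E^\mu[J_t]$ and to models on $\R^2$ with $D=I$, Lipschitz drift, a Poincar\'e inequality and compactly supported $U$.
\end{definition}

Both functions are non-increasing in $\delta$, and $\Smin\le\Smin^{\rm pl}$. Replacing $(D,\js,U)$ by $(tD,t\js,U/m)$ reduces any statement about Eq.~\eqref{eq:goal} to the case $t=m=1$.

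\subsection{Separate deformations of noise and driving}

For deterministic step functions $\beta>0$ and $\theta\in\R$ on an interval $[0,T]$, let $\PP_{\beta,\theta}$ be the law of the diffusion with $X_0\sim\mu$ and generator $\beta(s)\LL_S+\theta(s)\LL_A$. In particular $\PP_{1,1}=\PP^\mu$.

\begin{lemma}[Invariance and approximation]\label{lem:basic}
Under $\PP_{\beta,\theta}$ the process does not explode and $X_s\sim\mu$ for all $s$. If $\zeta$ is smooth and constant outside a compact set, then
\begin{equation}\label{eq:LZ}
\E_{\beta,\theta}\sup_{s\le T}|\zeta(X_s)-\zeta(X_0)|\le C\Bigl(\mathcal E(\zeta,\zeta)^{1/2}+\int|\vs\cdot\nabla\zeta|\,\dd\mu\Bigr),
\end{equation}
where $C$ depends only on $T,\beta,\theta$. For each model on $\R^d$ there is a sequence of models on tori along which the law of $(J_s)_{s\le T}$ under each $\PP_{\beta,\theta}$ converges to the original one in total variation.
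\end{lemma}

\begin{proof}
On a torus, $\mu$ is invariant for both $\LL_S$ and $\LL_A$, and time reversal changes the sign of $\LL_A$. Subtracting the backward from the forward It\^o formula gives, as in~\cite{LZ},
\[
\zeta(X_s)-\zeta(X_0)=\tfrac12M^+_s-\tfrac12(M^-_T-M^-_{T-s})+\int_0^s\theta(u)\,(\vs\cdot\nabla\zeta)(X_u)\,\dd u .
\]
Here $M^\pm$ are martingales of the forward and the reversed process, with $\E[(M_T^\pm)^2]=2\mathcal E(\zeta,\zeta)\int_0^T\beta$. Doob's inequality gives Eq.~\eqref{eq:LZ}.

Now let $E=\R^d$, and place the ball $B_r$ in a torus of side $4r$. Extend $\ps,D,U$ smoothly from $B_r$, keeping $\ps$ a positive probability density and $D$ positive definite. For $d\ge2$, the Poincar\'e lemma writes $\js$ as the divergence of an antisymmetric matrix field. Cutting this field off outside $B_r$ gives a divergence-free extension of $\js$. For $d=1$, $\js$ is constant and we keep it.

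Apply Eq.~\eqref{eq:LZ} on the torus to a function with $\zeta=0$ on $B_{r/2}$, $\zeta=1$ off $B_r$, and $|\nabla\zeta|=O(1/r)$. The right-hand side is $O(1/r)$, because $D$ is bounded and $\int|\vs\cdot\nabla\zeta|\dd\mu\le(\Sigma\,\mathcal E(\zeta,\zeta))^{1/2}$ with the original $\Sigma$. So the torus process stays in $B_r$ with probability tending to one. Until it leaves $B_r$ it has the law of the original process. All claims follow as $r\to\infty$.
\end{proof}

Since none of these processes explodes, Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
\log\frac{\dd\PP_{\beta,\theta}}{\dd\PP_{\beta,\theta'}}
=\int_0^T(\theta-\theta')\,\dd M+\int_0^T\frac{(\theta-\theta')^2}{4\beta}\,\dd G,
\qquad \dd\langle M\rangle=\frac{\dd G}{2\beta}.
\end{equation}
Here $M$ is a square-integrable $\PP_{\beta,\theta}$-martingale that does not depend on $\theta'$. Moreover, $\E_{\beta,\theta}[G_s]=\Sigma s$ for all $\beta$ and $\theta$.

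\section{A Harnack inequality in the noise strength}\label{sec:harnack}

Equation~\eqref{eq:girsanov} controls changes of $\theta$. In this section we control changes of $\beta$. We write $|A|$ for the Lebesgue measure of a set $A$.

\subsection{The inequality}

\begin{proposition}[Harnack inequality]\label{prop:harnack}
Let $1/\kappa\le\beta\le\kappa$ on $[0,1]$. Let $A,B$ be measurable subsets of a circle $\R/\ell\Z$, or bounded measurable subsets of $\R$, of positive measure. Then
\begin{equation}\label{eq:harnack}
\Pi(\beta)\equiv\frac1{\sqrt{|A||B|}}\int_A\PP_{\beta,1}(y+J_1\in B)\,\dd y
\qquad\text{satisfies}\qquad \Pi(\beta)\le\Pi(1)^{1/\kappa}.
\end{equation}
\end{proposition}

\begin{proof}
The statement on $\R$ follows by letting $\ell\to\infty$. By Lemma~\ref{lem:basic} we may assume that $E$ is a torus. The generator of the pair $(X_s,y+J_s)$ on $E\times\R/\ell\Z$ is obtained by replacing $\nabla$ with $\widetilde\nabla\equiv\nabla+U\partial_y$. This is the gradient shift of the tilted generator in~\cite{BGR}. For $r\in[0,1]$ put
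\[
\mathcal K_s=\beta(s)^r\,\ps^{-1}\widetilde\nabla\cdot(\ps D\widetilde\nabla)+\vs\cdot\widetilde\nabla .
\]
All spatial integrals below are with respect to $\dd\mu\,\dd y$. For this measure the first term of $\mathcal K_s$ is symmetric and the second is antisymmetric.

Let $f,g$ be smooth and strictly positive with $\int f^2=\int g^2=1$. Solve $\partial_sf_s=-\mathcal K_sf_s$ with $f_1=f$, and $\partial_sg_s=\mathcal K_s^\dagger g_s$ with $g_0=g$. Both are Markov evolutions given by smooth stochastic differential equations on a compact manifold. Hence $f_s$ and $g_s$ are smooth in space and bounded away from zero. The number $P(r)\equiv\int f_sg_s\in(0,1]$ does not depend on $s$, and Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
P'(r)=-\int_0^1\beta^r\log\beta\ \Bigl(\int\widetilde\nabla g_s\cdot D\widetilde\nabla f_s\Bigr)\dd s .
\end{equation}
Write $\Gamma(f)=\widetilde\nabla f\cdot D\widetilde\nabla f$. The chain rule gives $\mathcal K_s(f\log f)-(1+\log f)\mathcal K_sf=\beta^r\Gamma(f)/f$, and the same identity holds for $\mathcal K_s^\dagger$. Therefore
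\[
\frac{\dd}{\dd s}\int f_sg_s\log\frac{f_s}{g_s}
=\beta^r\int\Bigl(\frac{g_s}{f_s}\Gamma(f_s)+\frac{f_s}{g_s}\Gamma(g_s)\Bigr)
\ge2\beta^r\Bigl|\int\widetilde\nabla g_s\cdot D\widetilde\nabla f_s\Bigr| .
\]
Jensen's inequality for the probability densities $f_1g_1/P$ and $f_0g_0/P$ yields
\[
\int f_1g_1\log\frac{f_1}{g_1}\le P\log\frac{\int f^2}{P}=P\log\frac1P,
\qquad
\int f_0g_0\log\frac{g_0}{f_0}\le P\log\frac1P .
\]
Integrating over $s$ and using Eq.~\eqref{eq:duhamel}, we find $|P'|\le(\log\kappa)\,P\log(1/P)$. Gronwall's lemma for $-\log P$ gives $P(1)\le P(0)^{1/\kappa}$. The evolutions are contractions on $L^2$, so this inequality extends to $f=|B|^{-1/2}\mathbf 1_B(y)$ and $g=|A|^{-1/2}\mathbf 1_A(y)$.
\end{proof}

\subsection{Transfer of concentration to other windows}

\begin{corollary}[Transfer inequalities]\label{cor:transfer}
Suppose that $\int_{s_0}^{s_1}\theta=1$ and $1/\kappa\le\beta/\theta\le\kappa$ on $[s_0,s_1]$. Put $\Delta J=J_{s_1}-J_{s_0}$. For $m\in\R$, $r>0$ and $\lambda\in(0,1)$,
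\begin{equation}\label{eq:transfer}
\PP_{\beta,\theta}\bigl(|\Delta J-m|>(1+\lambda)r\bigr)\le\frac{(7/\lambda)^{1-1/\kappa}}{1-\lambda}\;\PP^\mu\bigl(|J_1-m|>r\bigr)^{1/\kappa}.
\end{equation}
For $c_1\le c_2$ and $\varepsilon>0$,
\begin{equation}\label{eq:transfer2}
\PP_{\beta,\theta}\bigl(\Delta J\in[c_1,c_2]\bigr)\le\Bigl(1+\frac{c_2-c_1}\varepsilon\Bigr)^{1/2}\PP^\mu\bigl(J_1\in[c_1-\varepsilon,c_2+\varepsilon]\bigr)^{1/\kappa}.
\end{equation}
\end{corollary}

\begin{proof}
Use $\int_{s_0}^s\theta$ as the new time. This leaves the Stratonovich integral unchanged and turns the generator into $(\beta/\theta)\LL_S+\LL_A$. Since $X_{s_0}\sim\mu$, we may assume that $\theta=1$ and $[s_0,s_1]=[0,1]$. Equation~\eqref{eq:transfer2} then follows from Eq.~\eqref{eq:harnack} on $\R$, with $A=[0,\varepsilon]$ and $B=[c_1,c_2+\varepsilon]$.

For Eq.~\eqref{eq:transfer}, put $w=(1+\lambda)r$ and $k=\lambda/(20w)$, and let $1/\ell\in[k,2k]$. On $\R/\ell\Z$ take $A=[0,\lambda r]$, and let $B$ be the complement of $[m-r,m+w]$. Since $|B|/|A|\le40/\lambda^2$, Eq.~\eqref{eq:harnack} gives
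\[
\PP_{\beta,1}\bigl(\mathrm{dist}(J_1-m,\ell\Z)>w\bigr)\le(7/\lambda)^{1-1/\kappa}\,\PP^\mu(|J_1-m|>r)^{1/\kappa}.
\]
We average this over $1/\ell$ uniform in $[k,2k]$. If $|x|>w$ and $\mathrm{dist}(x,\ell\Z)\le w$, then $|x|/\ell$ lies within $\lambda/10$ of a positive integer. This requires $k|x|\ge0.45$. For fixed $x$ its probability is then at most $(\lambda/5)(k|x|+1)/(k|x|)<\lambda$. Equation~\eqref{eq:transfer} follows.
\end{proof}

\section{General lower bounds on tail probabilities}\label{sec:tails}

We now combine the transfer inequalities with the additivity of the current. Two window lengths suffice for an explicit bound. The sharp exponent requires windows that are adapted to the dissipation along the path.

\subsection{An explicit bound at all times}

\begin{theorem}[Anti-concentration of currents]\label{thm:explicit}
For every model, every $t>0$, every $m\ne0$ and every integer $N\ge2$,
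\begin{equation}\label{eq:explicitN}
\PP^\mu\Bigl(|J_t-m|>\frac{2|m|}{5N}\Bigr)\ge\frac1{160N}\exp\Bigl(-\frac{\Sigma t}{N^2}\Bigr).
\end{equation}
Consequently, Eq.~\eqref{eq:explicit} holds for $0\le\delta\le1/5$.
\end{theorem}

\begin{proof}
Let $t=m=1$, $\delta=2/(5N)$ and $n=N-1$. Denote the probability in Eq.~\eqref{eq:explicitN} by $\alpha$. With $F_k=J_{k/n}$ we have the identity
\[
\sum_{k=0}^{n}(F_{k+n}-F_k)=\sum_{k=0}^{n-1}(F_{k+N}-F_k).
\]
Let $\mathcal A$ be the event that all $N$ terms on the left are at least $1-\delta$. Then $\PP^\mu(\mathcal A^c)\le N\alpha$. Since $N(1-\delta)>n(1+3\delta/2)$, on $\mathcal A$ some term on the right exceeds $1+3\delta/2$. Let $\PP'=\PP_{1,n/N}$. Equation~\eqref{eq:transfer} with $\lambda=1/2$ and $\kappa=N/n$ gives $\PP'(\mathcal A)\le2n\,14^{1/N}\alpha^{1-1/N}$.

By Eq.~\eqref{eq:girsanov}, the relative entropy of $\PP^\mu$ with respect to $\PP'$ on $[0,2]$ is $\mathcal H=\Sigma/(2N^2)$. The Bretagnolle--Huber inequality states that $\PP^\mu(\mathcal A^c)+\PP'(\mathcal A)\ge\frac12\e^{-\mathcal H}$ \cite[Lemma~2.6]{Tsy}. We may assume $x\equiv N\alpha\le1$. As $(n/N)(14N)^{1/N}\le2.65$ for $N\ge2$, we obtain
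\[
\tfrac12\e^{-\Sigma/(2N^2)}\le x+5.3\,x^{1-1/N}\le6.3\sqrt x ,
\]
which gives Eq.~\eqref{eq:explicitN}. For Eq.~\eqref{eq:explicit} take $N=\min\{\lfloor2/(5\delta)\rfloor,\lfloor\sqrt{\Sigma t}\rfloor+2\}$, for which $\Sigma t/N^2\le1+15\delta^2\Sigma t$.
\end{proof}

\subsection{The sharp exponent}

\begin{theorem}[Uniform parabolic bound]\label{thm:ld}
Let $\gamma_+>0$, $\gamma_-\in(0,1)$ and $0<a\le b$ satisfy
\begin{equation}\label{eq:ratio}
\frac ba<\frac{1+\gamma_+}{1-\gamma_-}.
\end{equation}
There is $S_0=S_0(a,b,\gamma_+,\gamma_-)$ such that for all $S\ge S_0$, all models and all $t>0$ with $\Sigma t\le S$,
\[
\PP^\mu(J_t>b)>\e^{-\gamma_+^2S/4}\qquad\text{or}\qquad\PP^\mu(J_t<a)>\e^{-\gamma_-^2S/4}.
\]
\end{theorem}

\begin{proof}
Otherwise there is a sequence of models with $t=1$ and $\Sigma\le S\to\infty$ for which both inequalities fail. Choose $\eta_\pm\in(0,\gamma_\pm)$, $a'\in(0,a)$ and $b'>b$ such that
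\begin{equation}\label{eq:slack}
\frac{b'}{1+\eta_+}<\frac{a'}{1-\eta_-}.
\end{equation}
Fix a small $h$ with $1/h\in\mathbb N$. Put $\beta=1/h$, $\PP^*=\PP_{\beta,1}$ and $g=G/S$, so that $\E^*[g_u]\le u$.

\emph{Step 1: A single window.} Fix a window and a step function $0<\theta\le\beta$ on it with integral one. Let $\theta_{\min}$ be its minimum, and set $\theta=1$ outside the window. Let $(B,\gamma)$ be one of the pairs
\[
([b',K],\gamma_+),\qquad([-K,a'],\gamma_-),\qquad(\{|x|>2b\},\gamma_0),
\]
where $K$ is fixed and $\gamma_0=\min(\gamma_+,\gamma_-)$. Corollary~\ref{cor:transfer} with $\kappa=\beta/\theta_{\min}$ shows that the increment $\Delta J$ over the window satisfies $\PP_{\beta,\theta}(\Delta J\in B)\le C\exp(-\gamma^2\theta_{\min}S/(4\beta))$. By Eq.~\eqref{eq:girsanov} and Chebyshev's inequality, with $\PP^*$-probability tending to one,
\[
\log\frac{\dd\PP^*}{\dd\PP_{\beta,\theta}}\le S^{2/3}+\frac S{4\beta}\int(1-\theta)^2\dd g .
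\]
Hence, for every $\eta\in(0,\gamma)$,
\begin{equation}\label{eq:cheap}
\PP^*\Bigl(\Delta J\in B,\ \int(1-\theta)^2\dd g\le\eta^2\theta_{\min}\Bigr)\longrightarrow0 .
\end{equation}

\emph{Step 2: Tightness.} Apply Eq.~\eqref{eq:cheap} to the third pair with $\eta=\gamma_0/2$. Use the window $[0,1+u]$ with $\theta=1/(1+u)$, and the window $[u,1+u]$ with $\theta=1$. By Markov's inequality, the condition on $g$ fails for the first window with probability at most $4u^2/\gamma_0^2$. Subtracting the two increments gives $\limsup\PP^*(|J_u|>4b)\le4u^2/\gamma_0^2$. Dividing $[0,u]$ into $k$ equal parts and using stationarity gives
\[
\limsup\PP^*(|J_u|>4kb)\le\frac{4u^2}{k\gamma_0^2}.
\]
Thus $J_u$ is tight for every $u$, and Eq.~\eqref{eq:cheap} also holds with $K=\infty$.

\emph{Step 3: All windows on a grid.} Fix a large integer $T$, and consider the windows $[u,u+\tau]\subset[0,T]$ with endpoints in $h\Z$. With $\PP^*$-probability tending to one, all of them satisfy
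\begin{align}
\tau\le1,\quad(1-\tau)^2(g_{u+\tau}-g_u)\le\eta_-^2\tau\quad&\Longrightarrow\quad\Delta J\ge a',\label{eq:short}\\
\tau\ge1,\quad(\tau-1)^2(g_{u+\tau-h}-g_u)\le\eta_+^2(1-h)(\tau-h)\quad&\Longrightarrow\quad\Delta J\le b'.\label{eq:long}
\end{align}
For~\eqref{eq:short} take $\theta=1/\tau$ in Eq.~\eqref{eq:cheap}. For~\eqref{eq:long} take $\theta=(1-h)/(\tau-h)$ on $[u,u+\tau-h]$ and $\theta=1$ on the last grid cell.

By Markov's inequality, $g_T\le(1+h)T$ with probability at least $h/2$. By Step~2 and stationarity there is a constant $K_h$, independent of $T$, with the following property. Eventually, with probability at least $1-h/4$, we have $|J_T-J_u|\le K_h$ for all grid points $u\in[T-1/h,T]$. We can therefore fix a model and a path for which all these properties hold.

\emph{Step 4: Two coverings.} Starting from $u=0$, and as long as $u\le T-1$, append the shortest window that satisfies the hypothesis of~\eqref{eq:short}. In a second covering, as long as $u\le T-1/h$, append the longest window of length at most $1/h$ that satisfies the hypothesis of~\eqref{eq:long}. The length $\tau=1$ is always admissible. Put
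\[
\varphi_-(\tau)=\frac{\eta_-^2(\tau-h)}{(1+h-\tau)^2},\qquad
\varphi_+(\tau)=\frac{\eta_+^2(1-h)\tau}{(\tau+h-1)^2}.
\]
These functions are convex on $[h,1]$ and $[1,1/h]$, respectively.

For a window of the first covering, either $\tau=h$ or the length $\tau-h$ is not admissible. So $g$ increases over it by at least $\varphi_-(\tau)$. For a window of the second covering, either $\tau=1/h$ or the length $\tau+h$ is not admissible. So $g$ increases over it by at least $\varphi_+(\tau)-\varphi_+(1/h)$.

Let $\tau_-$ and $\tau_+$ be the mean window lengths in the two coverings. Jensen's inequality and $g_T\le(1+h)T$ give $\varphi_\pm(\tau_\pm)/\tau_\pm\le1+O(h)$ for $T\ge h^{-2}$. Therefore
\[
\tau_-\le1-\eta_-+O(h),\qquad\tau_+\ge1+\eta_+-O(h),
\]
with constants that depend only on $\eta_\pm$. Summing the increments of $J$ over the two coverings gives
\[
\frac{a'(T-1)}{\tau_-}-K_h\le J_T\le\frac{b'T}{\tau_+}+K_h .
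\]
If first $h$ is chosen small and then $T$ large, this contradicts Eq.~\eqref{eq:slack}.
\end{proof}

\begin{remark}[Sharpness]
Drifted Brownian motion on a ring with $\Sigma t=S$ has a Gaussian current with mean $1$ and variance $2/S$. It violates both conclusions for $a=1-\gamma_-$ and $b=1+\gamma_+$. So Eq.~\eqref{eq:ratio} cannot be weakened.
\end{remark}

\begin{corollary}[Large deviations along arbitrary sequences]
Consider any sequence of models, times $t$ and values $m\ne0$ with $\Sigma t\to\infty$. Suppose that $\PP^\mu(|J_t/m-1|>\varepsilon)$ decays exponentially in $\Sigma t$ for each $\varepsilon>0$. Then
\[
\liminf\frac1{\Sigma t}\log\PP^\mu\bigl(\pm(J_t/m-1)>x\bigr)\ge-\frac{x^2}4,
\]
for all $x>0$ with the upper sign, and for all $x\in(0,1)$ with the lower sign.
\end{corollary}

\begin{proof}
For the upper tail, apply Theorem~\ref{thm:ld} with $b=1+x$, any $\gamma_+>x$, and $a=1-\varepsilon>b/(1+\gamma_+)$. For small $\gamma_-$ the hypothesis excludes the second alternative. For the lower tail, take $a=1-x$, $\gamma_-\in(x,1)$, $b=1+\varepsilon<a/(1-\gamma_-)$ and $\gamma_+$ small.
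\end{proof}

Unlike the long-time bound of~\cite{GHPE}, the corollary allows limits of weak noise or large system size at fixed $t$, and times far below the mixing time.

\section{The minimal dissipation}\label{sec:cost}

We now let the tolerance depend on the confidence level. We first construct the optimal models and then prove the matching lower bound.

\begin{theorem}[Minimal dissipation]\label{thm:main}
Let $\delta_0<1$ and let $\Psi$ be as in Eq.~\eqref{eq:Psi}. As $\alpha\to0$, uniformly in $\delta\in[0,\delta_0]$,
\[
\frac{\Smin(\delta,\alpha)}{\Psi(\delta,\alpha)}\longrightarrow1
\qquad\text{and}\qquad
\frac{\Smin^{\rm pl}(\delta,\alpha)}{\Psi(\delta,\alpha)}\longrightarrow1 .
\]
\end{theorem}

Throughout this section $R\equiv\log(1/\alpha)$.

\subsection{Optimal currents}

Let $\phi_s=\phi_0+s+\sqrt{2/\Sigma}\,B_s$, where $B$ is a Brownian motion and $\phi_0$ is uniform on $[0,1)$. Modulo one, this is a stationary diffusion with entropy production rate $\Sigma$. Any smooth $H$ with $H(x+1)=H(x)+1$ defines a current $J_1=H(\phi_1)-H(\phi_0)$.

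For the \emph{linear} current $H(x)=x$, the Gaussian tail bound gives
\begin{equation}\label{eq:linear}
\PP^\mu(|J_1-1|\ge\delta)\le\frac\alpha{\sqrt{\pi R}}\qquad\text{if }\Sigma=4R/\delta^2 .
\end{equation}
For the \emph{counting} current we take $H'$ supported in $\Z+[0,\eta]$, with $\eta$ small. Then $J_1=1$ unless the segment between $\phi_0$ and $\phi_1-1$ meets $\Z+[0,\eta]$. Since $\phi_0$ is uniform, this event has probability at most
\begin{equation}\label{eq:counting}
\E|\phi_1-\phi_0-1|+\eta=\sqrt{\frac4{\pi\Sigma}}+\eta .
\end{equation}

\begin{proposition}[Upper bound]\label{prop:upper}
For each $\varepsilon\in(0,1)$ and all sufficiently small $\alpha$, we have $\Smin^{\rm pl}(\delta,\alpha)\le(1+\varepsilon)\Psi(\delta,\alpha)$ for every $\delta\in[0,1)$.
\end{proposition}

\begin{proof}
Put $q=\min(1,\dc/\delta)$. With probability $q$ use the counting current with $\Sigma_1=(1+\varepsilon)4q^2/(\pi\alpha^2)$. If $q<1$, use the linear current with $\Sigma_2=4R/\delta^2$ with probability $1-q$; in this case $\Sigma_1=(1+\varepsilon)\Sigma_2/3$. The mean dissipation is at most $(1+\varepsilon)\Psi$. By Eqs.~\eqref{eq:linear} and~\eqref{eq:counting}, the error probability is at most $\alpha/\sqrt{1+\varepsilon}+\alpha/\sqrt{\pi R}+\eta$. This is strictly less than $\alpha$ if first $\alpha$ and then $\eta$ is small.

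It remains to realize this mixture in the plane. Let $D=I$ and $\vs(x)=2\pi(-x_2,x_1)$, so that $\Sigma_{\rm loc}=4\pi^2|x|^2$. Put $r_i=\sqrt{\Sigma_i}/(2\pi)$. Let $\ps$ be the mixture, with weights $q$ and $1-q$, of the probability densities proportional to
\[
\exp\Bigl[-n\Bigl(\sqrt{1+|x|^2}-\sqrt{1+r_i^2}\Bigr)^2\Bigr],\qquad i=1,2 .
\]
As $\ps$ is radial, $\js=\ps\vs$ is divergence-free. The Hessian of $-\log\ps$ is bounded and tends to $2nI$ at infinity. Hence the drift is Lipschitz and a Poincar\'e inequality holds~\cite{BGL}.

As $n\to\infty$, we have $\Sigma\to q\Sigma_1+(1-q)\Sigma_2$. Apply Eq.~\eqref{eq:LZ} to radial cutoff functions that vanish near the circles $|x|=r_i$. It shows that, with probability tending to one, the path stays arbitrarily close to one circle during $[0,1]$. The phase $\phi=\arg(X)/(2\pi)$ obeys $\dd\phi=\dd s+\sqrt2\,\dd B/(2\pi|X|)$, so it converges in law to the mixture above.

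Choose a compactly supported $U$ that equals $H'(\phi)\nabla\phi$ near each circle, with the corresponding $H$. The events estimated in Eqs.~\eqref{eq:linear} and~\eqref{eq:counting} are closed. Hence $\PP^\mu(|J_1-1|>\delta)<\alpha$ for large $n$. Finally, add to $U$ a multiple of $\chi\js$, where $\chi\ge0$ is a bump function supported away from the circles. This makes $\E^\mu[J_1]=\int U\cdot\js\,\dd x$ equal to one and does not affect the estimate.
\end{proof}

\subsection{Lower bound for small tolerances}

\begin{proposition}[Lower bound]\label{prop:lower}
Consider a sequence of models and parameters with $\alpha\to0$, $\delta\to0$, $\delta\ge\dc$ and $\PP^\mu(|J_1-1|>\delta)\le\alpha$. Put $\omega=\delta/(2\sqrt R)$ and $\Lambda=\sqrt{\pi/27}$. Then
\begin{equation}\label{eq:dual}
\liminf\Bigl(\Sigma\omega^2+\Lambda\frac\alpha\omega\Bigr)\ge1 .
\end{equation}
\end{proposition}

The proof shows that a period of the trajectory either dissipates about $\omega^{-2}$, or contains a step whose uncertain timing causes errors. These two possibilities correspond to the two terms in Eq.~\eqref{eq:dual}.

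\begin{proof}
Note that $\Lambda\alpha/\omega=2\dc/(3\delta)\le2/3$. Passing to a subsequence, we may assume that $\Sigma\omega^2\le1$, $\Sigma\omega^2\to\varsigma$ and $\alpha/\omega\to\xi$. Fix an integer $N\ge10$, and put $h=1/N$ and $T=N+3$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to the sequence, with $N$ fixed. Inequalities are understood to hold eventually along the sequence.

\emph{Step 1: Random delays.} Divide $[0,T]$ into cells of length $h$. To cell $k$ attach a centered Gaussian variable $z_k$ of variance $\omega^2$, independently, and put $\theta=1-z_k/h$ on this cell. Let $\overline\PP$ be the joint law obtained by drawing $z$ and then the path from $\PP_{1,\theta}$. The event $\mathcal B=\{\max_k|z_k|\le\sqrt\omega\}$ has probability $1-o(\omega)$.

For each of the $N^2$ points $c\in h\Z\cap[1,N+1)$ define
\[
W_c=[c+2h,\,c+1-h],\qquad Z_c=\int_{W_c}(1-\theta),\qquad g_c=\omega^2\int_{W_c}\dd G .
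\]
Thus $Z_c$ is the sum of the $N-3$ variables $z_k$ that belong to $W_c$. Let $\theta_c$ equal $1$ on $W_c$ and $\theta$ elsewhere, and put
\[
\Theta_c(s)=c+\int_c^s\theta_c,\qquad F_c(x)=J_{\Theta_c^{-1}(x)} .
\]
We use this definition when all $z_k$ outside $W_c$ satisfy $|z_k|\le\sqrt\omega$. Then $\Theta_c$ is increasing and within $o(1)$ of the identity. Otherwise we set $F_c=0$. In either case $F_c$ depends only on the path and on the $z_k$ outside $W_c$.

Let $\delta'=(1+h)\delta$ and $I_c=[c-2h^2,c+h+2h^2]$. For $x\in I_c$ and $|w|\le h^2$, call the pair $(x,w)$ \emph{bad} if
\[
|F_c(x+1+w)-F_c(x)-1|>\delta' .
\]
Define the loss $\ell_c(w)=|\{x\in I_c:(x,w)\text{ is bad}\}|$, and put $\ell_c(w)=0$ for $|w|>h^2$.

Fix $z\in\mathcal B$. Let $\theta'$ agree with $\theta$ off $W_c$ and satisfy $\int_{W_c}(1-\theta')=w$ and $|\theta'-1|\le\epsilon<1$. The window $\Theta_c^{-1}([x,x+1+w])$ contains $W_c$, so the integral of $\theta'$ over it equals one. Equation~\eqref{eq:transfer} with $\lambda=h$ and $\kappa=1/(1-\epsilon)$ gives
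\begin{equation}\label{eq:bad}
\PP_{1,\theta'}\bigl((x,w)\text{ is bad}\bigr)\le\frac{(7/h)^\epsilon}{1-h}\,\alpha^{1-\epsilon}.
\end{equation}
Take $\theta'=\theta$, $w=Z_c$ and $\epsilon=\sqrt\omega/h$. Then $\alpha^{1-\epsilon}/\omega=(\alpha/\omega)^{1-\epsilon}\omega^{-\epsilon}\to\xi$. Since $|I_c|=h(1+4h)$, we obtain
\begin{equation}\label{eq:totalloss}
\limsup\frac1\omega\sum_c\overline\E\bigl[\ell_c(Z_c)\bigr]\le N\,\frac{1+4h}{1-h}\,\xi .
\end{equation}

\emph{Step 2: Weakly dissipative windows can be stretched.} Put $\delta''=(1+3h)\delta$ and $\gamma=(1-h)(1-3h)^2/(1+3h)^2$. Fix $z\in\mathcal B$ and $|u|\le\delta''$, and let $\theta'=\theta-u/(1-3h)$ on $W_c$. By Eq.~\eqref{eq:girsanov},
\[
\log\frac{\dd\PP_{1,\theta}}{\dd\PP_{1,\theta'}}=\frac{uM_c}{1-3h}+\frac{u^2g_c}{4(1-3h)^2\omega^2},
\]
where $M_c$ is the increment of $M$ over $W_c$. Its second moment is at most $\omega^{-2}$, so $|M_c|\le R^{1/4}/\omega$ with probability $1-o(1)$. On this event, if also $g_c\le\gamma$, the right-hand side is at most $(1-h)R+O(R^{3/4})$. Equation~\eqref{eq:bad} with $\epsilon=o(1)$ now gives, uniformly in $z$, $u$ and $x\in I_c$,
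\[
\PP_{1,\theta}\bigl((x,Z_c+u)\text{ is bad},\ g_c\le\gamma,\ |M_c|\le R^{1/4}/\omega\bigr)\le\alpha^{h/2}.
\]
Put $x_0=c$ and $x_1=\Theta_c(c+h)$. By Fubini's theorem and Markov's inequality, with $\overline\PP$-probability $1-o(1)$ every $c$ with $g_c\le\gamma$ satisfies
\begin{align}
\int_{-\delta''}^{\delta''}\ell_c(Z_c+u)\,\dd u&\le\delta\alpha^{h/4},\label{eq:stretch1}\\
\bigl|\{u\in[-\delta'',\delta'']:(x_i,Z_c+u)\text{ is bad}\}\bigr|&\le\delta\alpha^{h/4},\qquad i=0,1.\label{eq:stretch2}
\end{align}

\emph{Step 3: Without a step, the current grows too slowly.} For a small lag $\rho>0$ let
\[
\mathcal N_c(\rho)=\bigl\{y\in[c+1-h^2,\,c+1+h+h^2]:\ |F_c(y+\rho)-F_c(y)|>2\delta'\bigr\}.
\]
Let $|w|,|w+\rho|\le h^2$. If $y\in\mathcal N_c(\rho)$, then $x=y-1-w$ lies in $I_c$, and one of $(x,w)$ and $(x,w+\rho)$ is bad. Hence
\begin{equation}\label{eq:pair}
|\mathcal N_c(\rho)|\le\ell_c(w)+\ell_c(w+\rho).
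\end{equation}
We say that $c$ \emph{has a step} if $|\mathcal N_c(\rho)|\ge(1-h)\rho$ for almost every $\rho\in[h\omega,\sqrt{\omega\delta}\,]$. Note that $\omega\ll\sqrt{\omega\delta}\ll\delta$. We claim that on $\mathcal B$, if Eqs.~\eqref{eq:stretch1} and~\eqref{eq:stretch2} hold and $c$ has no step, then
\begin{equation}\label{eq:slow}
J_{c+h}-J_c\le h\,\frac{1+h}{1+2h}+o(1),
\end{equation}
with a deterministic $o(1)$.

Choose $\rho\in[h\omega,\sqrt{\omega\delta}\,]$ with $|\mathcal N_c(\rho)|<(1-h)\rho$. Put $L=\lceil2(1+2h)\delta/\rho\rceil$ and $\Delta=L\rho$. Then $L=O(\sqrt R)$ and $\Delta=(2+4h+o(1))\delta$. Apply Eq.~\eqref{eq:pair} with lag $\Delta$ and $w=Z_c+u$, and integrate over $u\in[-\delta'',\delta''-\Delta]$. This interval has length at least $h\delta$, so Eq.~\eqref{eq:stretch1} gives $|\mathcal N_c(\Delta)|\le2\alpha^{h/4}/h$.

With the path fixed, choose $y_0$ uniformly in the half-open interval of length $\Delta$ centered at $x_0+1+Z_c$. Let $y_1$ be the point of $y_0+\Delta\Z$ in the corresponding interval centered at $x_1+1+Z_c$. It is also uniform, and $y_1-y_0=h+o(1)$. Since $\Delta$ is a multiple of $\rho$, the set $y_0+\rho\Z$ avoids $\mathcal N_c(\rho)$ with probability at least $h$. By Eq.~\eqref{eq:stretch2}, with probability $1-o(1)$,
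\[
|F_c(y_i)-F_c(x_i)-1|\le\delta',\qquad i=0,1 .
\]
By Markov's inequality, also with probability $1-o(1)$, the set $y_0+\Delta\Z$ has at most $\alpha^{h/8}/\Delta$ points in $\mathcal N_c(\Delta)$. Fix $y_0$ with all three properties.

Now go from $y_0$ to $y_1$ in moves of length $\Delta$. Each move consists of $L$ moves of length $\rho$, so it changes $F_c$ by at most $2L\delta'$. A move that starts outside $\mathcal N_c(\Delta)$ changes $F_c$ by at most $2\delta'$. Therefore
\[
J_{c+h}-J_c=F_c(x_1)-F_c(x_0)\le2\delta'+\frac{2\delta'}\Delta\bigl(h+o(1)+L\alpha^{h/8}\bigr).
\]
As $L\alpha^{h/8}\to0$, this proves Eq.~\eqref{eq:slow}.

\emph{Step 4: A step forces a loss.} Let $r_c$ be the conditional expectation of $\ell_c(Z_c)$ given the path and the $z_k$ outside $W_c$. The function $\ell_c$ is fixed under this conditioning. By Eq.~\eqref{eq:girsanov}, the likelihood $\dd\PP_{1,\theta}/\dd\PP^\mu$ is a product of factors that are Gaussian in the $z_k$. Given the path, the $z_k$ are thus independent Gaussians with inverse variances $\omega^{-2}+G^{(k)}/(2h^2)$, where $G^{(k)}$ is the increment of $G$ over cell $k$. So $Z_c$ is conditionally Gaussian, with some mean $\widehat Z_c$ and variance $V_c\le N\omega^2$. The Cauchy--Schwarz inequality gives
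\[
V_c\ge\frac{(N-3)^2\,\omega^2}{N-3+g_c/(2h^2)}\ge\frac{2(1-3h)^2\omega^2}{g_c+2h}.
\]
Since $\overline\E[\widehat Z_c^2]\le N\omega^2$, we have $|\widehat Z_c|\le h^2/2$ with probability $1-o(1)$.

Suppose that this holds and that $c$ has a step. Let $Y$ be a standard Gaussian variable and put $\rho=2\sqrt{V_c}\,|Y|$. By symmetry and Eq.~\eqref{eq:pair},
\[
r_c=\tfrac12\E_Y\bigl[\ell_c(\widehat Z_c-\rho/2)+\ell_c(\widehat Z_c+\rho/2)\bigr]
\ge\frac{1-h}2\,\E_Y\bigl[\rho\,;\ h\omega\le\rho\le\sqrt{\omega\delta}\,\bigr].
\]
Here $\E_Y[\rho]=2\sqrt{2V_c/\pi}$. The range $\rho<h\omega$ contributes at most $h\omega$ to this mean, and the range $\rho>\sqrt{\omega\delta}$ at most $4N\omega^2/\sqrt{\omega\delta}=o(\omega)$. Hence
\[
\frac{r_c}\omega\ge(1-4h)\sqrt{\frac4{\pi(g_c+2h)}}-h .
\]
The AM--GM inequality gives $x+\Lambda\sqrt{4/(\pi x)}=x+2/\sqrt{27x}\ge1$ for all $x>0$. Consequently
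\begin{equation}\label{eq:perperiod}
g_c+\Lambda\frac{r_c}\omega\ge1-13h .
\end{equation}
The same inequality holds trivially if $g_c>\gamma$, because $\gamma\ge1-13h$.

\emph{Step 5: Summation over periods.} By Eq.~\eqref{eq:girsanov} and convexity, the path law under $\overline\PP$ has relative entropy $O(\Sigma\omega^2)=O(1)$ with respect to $\PP^\mu$. So events of vanishing $\PP^\mu$-probability have vanishing $\overline\PP$-probability. In particular, with $\overline\PP$-probability $1-o(1)$,
\[
|J_{c+1}-J_c-1|\le\delta\qquad\text{for all }c\in h\Z\cap[1,N+1].
\]
On this event some $c^*\in h\Z\cap[1,2)$ satisfies $J_{c^*+h}-J_{c^*}\ge h(1-\delta)$. It follows that $J_{c+h}-J_c\ge h-o(1)$ for each of the $N$ points $c=c^*,c^*+1,\dots,c^*+N-1$.

These points violate Eq.~\eqref{eq:slow}. By Steps~2 and~3, with probability $1-o(1)$ each of them has a step or has $g_c>\gamma$, and thus satisfies Eq.~\eqref{eq:perperiod}. Their intervals $W_c$ are disjoint. Hence, with probability $1-o(1)$,
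\[
\omega^2G_T+\frac\Lambda\omega\sum_cr_c\ge N(1-13h).
\]
The left-hand side is non-negative. Taking expectations and using Eq.~\eqref{eq:totalloss} gives
\[
(N+3)\,\varsigma+\Lambda N\,\frac{1+4h}{1-h}\,\xi\ge N(1-13h).
\]
Dividing by $N$ and letting $N\to\infty$ yields $\varsigma+\Lambda\xi\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:upper} and $\Smin\le\Smin^{\rm pl}$, it suffices to show that $\liminf\Smin/\Psi\ge1$ along every sequence with $\alpha\to0$ and $\delta\to\delta_*\in[0,\delta_0]$. Since $\Smin$ is non-increasing in $\delta$ and $\Psi$ is constant on $[0,\dc]$, we may assume $\delta\ge\dc$.

If $\delta_*=0$, the claim follows from Proposition~\ref{prop:lower}, because $\Psi\omega^2=1-\Lambda\alpha/\omega\ge1/3$.

If $\delta_*>0$, then $\Psi\sim4R/\delta_*^2$. Let $\delta_*<\delta_1<\gamma<1$. Apply Theorem~\ref{thm:ld} with $a=1-\delta_1$, $b=1+\delta_1$, $\gamma_\pm=\gamma$ and $S=4R/\gamma^2$, so that $\e^{-\gamma^2S/4}=\alpha$. It gives $\Smin\ge4R/\gamma^2$ eventually. Now let $\gamma\downarrow\delta_*$.
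\end{proof}

\section{Application: Model-free uncertainty quantification}\label{sec:uq}

We return to the two questions of the introduction: how long a system must be observed, and what finitely many measurements prove about its dissipation.

\subsection{Necessary observation times}

\begin{corollary}[Necessary observation time]
Suppose that the average of $J_t$ over $n$ independent stationary trajectories is within relative tolerance $\delta\le\delta_0<1$ of $\E^\mu[J_t]\ne0$ with probability at least $1-\alpha$. Then
\[
nt\,\Sigma\ge(1-o(1))\,\Psi(\delta,\alpha)\qquad\text{as }\alpha\to0,
\]
where the $o(1)$ depends only on $\alpha$ and $\delta_0$. This bound is asymptotically optimal.
\end{corollary}

\begin{proof}
The average is a current of the product model on $E^n$, whose entropy production rate is $n\Sigma$. Apply Theorem~\ref{thm:main}.
\end{proof}

This complements the sufficient times and sample sizes of~\cite[Section~6]{BGR}.

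\subsection{Confidence bounds on the entropy production}

Let $J^{(1)},\dots,J^{(n)}$ be independent copies of $J_t$ under $\PP^\mu$, and fix $\varepsilon\in(0,1)$. We call a function $\widetilde S$ of these values \emph{valid} if $\PP(\widetilde S>\Sigma t)\le\varepsilon$ for every model. Let $J_{\min}$ and $J_{\max}$ be the smallest and the largest observation. For $n>2\log(2/\varepsilon)$ put
\[
\widehat\delta=\frac{J_{\max}-J_{\min}}{|J_{\max}+J_{\min}|},\qquad
\alpha_n=\frac{2\log(2/\varepsilon)}n,\qquad
\widehat S_n=\Smin(\widehat\delta,\alpha_n).
\]
We set $\widehat S_n=0$ unless all observations are non-zero and have the same sign.

\begin{theorem}[Sample size for thermodynamic inference]\label{thm:inference}
\leavevmode
\begin{enumerate}
\item[(i)] The bound $\widehat S_n$ is valid for every such $n$.
\item[(ii)] Let $n\to\infty$, with the model and $t$ allowed to depend on $n$. Suppose that $J_t$ is sub-Gaussian with mean $m$ and variance proxy $V$, and that $S\equiv2m^2/V$ satisfies $5\log n\le S=o(n^2)$. Then $\PP(\widehat S_n\ge(1-\eta)S)\to1$ for every $\eta>0$.
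\item[(iii)] If $\widetilde S$ is valid and $J_t$ is Gaussian, then $\PP(\widetilde S>Kn^2)\le\varepsilon+\sqrt{4/(\pi K)}$ for every $K>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) With probability at least $1-2(1-\alpha_n/2)^n\ge1-\varepsilon$, the law of $J_t$ gives mass at most $\alpha_n/2$ to each of $(-\infty,J_{\min})$ and $(J_{\max},\infty)$. On this event, unless $\widehat S_n=0$, Eq.~\eqref{eq:goal} holds with $(\widehat\delta,\alpha_n)$ and $m=(J_{\min}+J_{\max})/2$. Hence $\Sigma t\ge\widehat S_n$.

(ii) Let $0<\eta\le1/10$. By a union bound, with probability tending to one all observations are within $(1+\eta)\sqrt{2V\log n}$ of $m$. Then
\[
\widehat\delta\le\delta_n\equiv(1+\eta)\sqrt{4\log n/S}\le0.99 .
\]
We have $\dc(\alpha_n)/\delta_n=O(\sqrt S/n)\to0$ and $\log(1/\alpha_n)\sim\log n$. Theorem~\ref{thm:main} gives $\widehat S_n\ge\Smin(\delta_n,\alpha_n)\sim S/(1+\eta)^2$. As $\eta$ is arbitrary, the claim follows.

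(iii) Let $J_t$ have mean $m$ and variance $V$, and normalize $t=1$. Consider a second model on a two-dimensional torus. Its first coordinate is the ring diffusion with $\Sigma=Kn^2$, and its second is an independent Brownian motion without drift. As its current take $m$ times the counting current, plus a multiple of the displacement of the second coordinate that has variance $V$. By Eq.~\eqref{eq:counting}, samples of size $n$ from the two models differ in total variation by at most $\sqrt{4/(\pi K)}+n\eta$. In the second model, $\PP(\widetilde S>Kn^2)\le\varepsilon$. Let $\eta\to0$.
\end{proof}

For a Gaussian current, $S$ is the right-hand side of the TUR~\eqref{eq:tur}. The threshold for the number of trajectories needed to certify a large $S$ is thus of order $\sqrt S$, the signal-to-noise ratio of the current. Part~(iii) is in the spirit of Bahadur and Savage~\cite{BaSa}.

\begin{remark}[Evaluating the bound]
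Validity is preserved if $\Smin$ is replaced by any lower bound. Theorem~\ref{thm:explicit} supplies an explicit one for every $n$. By Theorem~\ref{thm:main}, the statistic $(1-\eta)\Psi(\widehat\delta,\alpha_n)\mathbf 1\{\widehat\delta\le0.99\}$ is valid for $n\ge n_0(\varepsilon,\eta)$. The threshold $n_0$ does not depend on the model, but we have not computed it.
\end{remark}

\section{Conclusion}

\subsection{Summary}
For stationary elliptic diffusions, the entropy production alone limits how strongly a current can concentrate at a finite time. At high confidence we found the exact asymptotic cost. It equals the cost of a Gaussian current that saturates the TUR when $\delta\gg\alpha\sqrt{\log(1/\alpha)}$. For smaller tolerances counting is cheaper, and the cost levels off at $4/(\pi\alpha^2)$. The same transition determines how many trajectories are needed to certify the TUR value of a Gaussian current.

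\subsection{Open questions}
Theorems~\ref{thm:ld} and~\ref{thm:main} are uniform over models, but our proofs give no rate of convergence, and the constants in Theorem~\ref{thm:explicit} are not optimal. Effective error terms, or the value of $\Smin$ at fixed $\alpha$, would make the confidence bound more useful for small samples. We have not treated non-stationary initial laws, jump processes or underdamped dynamics. For underdamped dynamics the antisymmetric part of the generator is present even in equilibrium, so a different deformation is needed.

\end{document}
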